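# A Short Proof of Weak Convergence for Local Linear Regression with Life History Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Doss (1993) estimated the conditional cumulative hazard, survival and hazard functions of a counting process model by local linear fitting. They proved weak convergence at a fixed covariate value, assuming a bounded hazard and certain conditions on the predictable weights, with further smoothness and bandwidth conditions for the hazard estimator. We derive both of their main theorems from one proposition, whose proof consists of three scalar inequalities. The only martingale limit theorem needed is Rebolledo's. There is no separate analysis of Beran's estimator and no differentiation of the product integral, and the Lyapunov-type assumption of the original theorems is dropped. For i.i.d. data with time-independent covariates and an interior covariate value, the same proposition treats kernel and nearest neighbor weights together, under smoothness, positivity and undersmoothing conditions.

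*Keywords and phrases:* counting process; hazard function; kernel; local linear fitting; martingale; nearest neighbor.

## 1 Introduction and Summary

Let $\alpha(t,z)$ be the hazard rate at time $t$ of an individual with covariate $z$, and suppose that no functional form is specified for it. Beran (1981) estimated the cumulative hazard at a point $z_0$ by a Nelson-Aalen estimator that gives most weight to individuals near $z_0$. Limit distributions for estimators of this kind were found by Dabrowska (1987) and by McKeague and Utikal (1990). Li and Doss (1993, 1995) replaced the local average by a local linear fit, and proved two limit theorems for general predictable weights. The first concerns the cumulative hazard and survival functions, and the second the hazard function. Our comparisons and our references to numbered results use their 1993 report.

Their proof writes the estimator as Beran's estimator plus a correction, and splits each of these into three terms. Rebolledo's theorem and a Lyapunov condition handle the first part. Matrix inequalities and Lenglart's inequality handle the second. The survival function then requires compact differentiability of the product integral (Gill and Johansen (1990)) and the functional $\delta$-method. For the hazard function the decomposition is repeated, with a second martingale central limit theorem.

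Among later works, Nielsen and Linton (1995), Nielsen (1998) and Linton, Mammen, Nielsen and Van Keilegom (2011) study local constant and local linear hazard estimators with kernel weights. Bladt and Furrer (2023) and Portier (2021) apply empirical process theory to kernel and nearest neighbor averages, respectively. These papers deal with particular weights and independent observations. We know of no other proof of the two theorems for general predictable weights.

Our aim is to give a direct proof. At each time, the local linear fit changes the normalized weight $c_i$ of individual $i$ to $c_i(1+u_i)$, where

$$\sum_i c_iu_i=0,\qquad q=\sum_i c_iu_i^2\ \text{ is small}. \tag{1.1}$$

Nothing else about least squares is needed. With (1.1), the bias, the variance and the Lindeberg sum of the whole estimator are each controlled by one inequality. The third inequality is what makes a decomposition unnecessary: a large jump forces $|u_i|>1$, so $q$ itself controls the Lindeberg sum. The inequalities hold pointwise in time. Integrating them over $[0,1]$ gives the first theorem, and integrating them over a short window gives the second. The survival function is obtained by taking a logarithm.

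Several ingredients are known. The products $c_iu_i$ are the $h_i$ of Li and Doss, and our bounds on $\sum c_iu_i\lambda_i$ and $\sum c_i^2u_i^2$ are scalar forms of their (6.10) and (6.11). Weights $c_i(1+u_i)$, with $q$ viewed as a chi-square distance, are familiar from survey calibration (Deville and Särndal (1992)). Nielsen (1998) also expresses a local linear hazard estimator through modified weights. The martingale treatment of kernel smoothing in time is due to Ramlau-Hansen (1983). The comparison of the logarithm of a product-limit estimator with the cumulative hazard estimator goes back to Breslow and Crowley (1974).

Section 2 defines the estimators and Section 3 states the two main theorems. Section 4, on which the main theorems do not depend, treats kernel and nearest neighbor weights for i.i.d. data. The proofs are in Section 5, and the Appendix states Rebolledo's theorem.

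## 2 The Model and the Estimators

### 2.1 Counting Process Formulation

For each $n$, let $N=(N_1,\dots,N_n)'$ be a multivariate counting process on $[0,1]$, relative to a filtration satisfying the usual conditions. In particular, no two components jump together. The intensity of $N_i$ is

$$\lambda_i(s)=Y_i(s)\,\alpha(s,Z_i(s)),$$

where $Y_i\in\{0,1\}$ and $Z_i\in[0,1]^p$ are predictable, and $\alpha$ is a nonrandom function with $0\le\alpha\le B<\infty$. We write $M_i=N_i-\int_0^\cdot\lambda_i$. Fix $z_0\in[0,1]^p$. The functions to be estimated are

$$\alpha_0(t)=\alpha(t,z_0),\qquad A(t)=\int_0^t\alpha_0(s)\,ds,\qquad S(t)=\exp(-A(t)).$$

We usually omit $n$, $z_0$ and the time argument from the notation. Time integrals without limits are over $[0,1]$.

### 2.2 The Local Linear Estimators

Let $W=\operatorname{diag}(W_1,\dots,W_n)$ be a matrix of nonnegative predictable weights. Let $\Phi$ be the matrix with rows $Y_i(1,Z_i')$, and let $J$ indicate that $\Phi'W\Phi$ is invertible. The estimators of Li and Doss are

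$$A_n(t)=\int_0^tJ\,(1,z_0')(\Phi'W\Phi)^{-1}\Phi'W\,dN,\qquad S_n(t)=\prod_{s\le t}\big(1-\Delta A_n(s)\big), \tag{2.1}$$

and

$$\alpha_n(t)=\frac1{b_n}\int K\Big(\frac{t-s}{b_n}\Big)\,dA_n(s). \tag{2.2}$$

Here $b_n>0$, and $K$ is a bounded probability density with support in $[-1,1]$ and mean zero.

## 3 Weak Convergence of the Estimators

### 3.1 Notation and Assumptions

Let $a_n>0$ and $m=na_n$. With $0/0=0$, put

$$c_i=\frac{W_iY_i}{\sum_jW_jY_j},\qquad \bar Z=\sum_ic_iZ_i,\qquad V=\sum_ic_i(Z_i-\bar Z)(Z_i-\bar Z)',$$

$$d_i(s)=\alpha(s,Z_i(s))-\alpha_0(s),\qquad q=(z_0-\bar Z)'V^{-1}(z_0-\bar Z),$$

where $V^{-1}$ is read as zero if $V$ is singular. Let $J_1(s)=I(\inf_{x\le s}\det V(x)>0)$, and let $g_0\ge0$ be a nonrandom measurable function on $[0,1]$.

CONDITION A

- (A1) $P(J_1\equiv1)\to1$.
- (A2) $\int|m\sum c_i^2-g_0|\xrightarrow{P}0$.
- (A3) $\sqrt m\int|\sum c_id_i|\xrightarrow{P}0$.
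- (A4) $\sqrt m\int\sum c_id_i^2\xrightarrow{P}0$.
- (A5) $m\sup_{s,i}c_i(s)=O_p(1)$.
- (A6) $\sqrt m\int J_1q\xrightarrow{P}0$.

CONDITION B (at a point $t\in(0,1)$, with $I_n=[t-b_n,t+b_n]$)

- (B1) Same as (A1).
- (B2) $\int_{I_n}|m\sum c_i^2-g_0|=o_p(b_n)$.
- (B3) $\sqrt{m/b_n}\int_{I_n}|\sum c_id_i|\xrightarrow{P}0$.
- (B4) $\int_{I_n}\sum c_id_i^2=O_p(b_n^3)$.
- (B5) Same as (A5).
- (B6) $mb_n^2\int_{I_n}J_1q\xrightarrow{P}0$.

These are the conditions of Li and Doss, whose matrix $Z^{*\prime}PZ^*$ is our $V$, with one omission. Their (A2) and (B2) also require convergence of $m^{1+\delta}\sum c_i^{2+\delta}$ for some $\delta>0$, which we do not need.

### 3.2 Main Theorems

**Theorem 1** *Suppose that $m\to\infty$ and Condition A holds. Then, in $D[0,1]$,*

$$\sqrt m\,(A_n-A)\xrightarrow{d}U\qquad\text{and}\qquad\sqrt m\,(S_n-S)\xrightarrow{d}SU,$$

*where $U$ is a continuous centered Gaussian martingale with variance function $v(t)=\int_0^tg_0\alpha_0$.*

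**Theorem 2** *Suppose that $a_n\sim b_n^p$, $nb_n^{p+3}\to\infty$ and $nb_n^{p+5}\to0$. Suppose also that $\alpha_0$ has a bounded second derivative and that $g_0$ is continuous on $(0,1)$. Then, at every $t\in(0,1)$ at which Condition B holds,*

$$\sqrt{mb_n}\,\big(\alpha_n(t)-\alpha_0(t)\big)\xrightarrow{d}\mathcal N(0,\sigma_t^2),\qquad \sigma_t^2=g_0(t)\alpha_0(t)\int_{-1}^1K^2 .$$

## 4 Asymptotics for Nearest Neighbor and Kernel Estimates

In this section the pairs $(Z_i,Y_i)$ are i.i.d. with a law not depending on $n$, and the covariates do not depend on time. The point $z_0$ is interior to $[0,1]^p$, and $Z_1$ has a density $f$ that is positive and continuous at $z_0$. We also assume the following.

- (R1) For some bounded function $\dot\alpha$ and constant $C$, $\;|\alpha(s,z)-\alpha_0(s)-\dot\alpha(s)'(z-z_0)|\le C|z-z_0|^2$ for all $s$ and $z$.
- (R2) The measure $P(Z_1\in\cdot\,,\,Y_1(s)=1)$ has a density $f(\cdot,s)$ that is Lipschitz on $[0,1]^p$, uniformly in $s$.
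- (R3) The at-risk probability $H(s)=f(z_0,s)/f(z_0)$ is bounded away from zero.

Let $w$ be a bounded density on $\mathbb R^p$ that has compact support and is even in each coordinate. Take $W_i$ proportional to $w((Z_i-z_0)/R)$, with one of two choices of $R$.

*Kernel weights.* Here $R=h_n$ is nonrandom, $a_n=h_n^p$, and $g_0(s)=\int_{\mathbb R^p} w^2\big/\{f(z_0)H(s)\}$.

*Nearest neighbor weights.* Here $w$ vanishes outside the closed unit ball, whose volume we call $\omega_p$, and $R$ is the $k_n$th smallest of the distances $|Z_i-z_0|$. We put $a_n=k_n/n$ and $g_0(s)=\omega_p\int_{\mathbb R^p} w^2\big/H(s)$.

**Theorem 3** *Assume the setting of this section, with either choice of weights, and let $b_n=a_n^{1/p}$.*

*(1) If $nb_n^p\to\infty$ and $nb_n^{p+4}\to0$, then the conclusions of Theorem 1 hold.*

*(2) If $nb_n^{p+3}\to\infty$, $nb_n^{p+5}\to0$, $\alpha_0$ has a bounded second derivative and $H$ is continuous on $(0,1)$, then the conclusion of Theorem 2 holds at every $t\in(0,1)$.*

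These are the limits that Li and Doss derive through their Theorems 3 and 4. (The constant 2 in their (4.6) should be $\omega_p$, as in their proof.)

**Remark** Their Theorems 3 and 4 assert Conditions A and B themselves, assuming that the paths of $Y_i$ are left continuous and of bounded variation. We do not assert this, because (A1) can fail under those hypotheses.

For example, take $p=1$, $\alpha\equiv1$, $Z_i$ uniform, $z_0=1/2$, $w=\frac12I_{[-1,1]}$ and $h_n=n^{-1/2}$. Given $Z_i$, divide $[0,1]$ into $\lceil\exp\{(Z_i-z_0)^{-2}\}\rceil$ equal cells, closed on the right. Let the values of $Y_i$ on the cells be independent fair coin tosses, known at time zero. Then $H\equiv1/2$. For every individual of positive weight, the times $je^{-n}$, $1\le j\le e^n$, lie in different cells. The probability that at each of these times some such individual is at risk is therefore at most $(1-2^{-n})^{\lfloor e^n\rfloor}\to0$. Thus (A1) fails, although Theorem 3(1) applies.

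## 5 Proofs of the Theorems

We begin with the form of the estimator. If $\sum W_jY_j=0$, then $J=0$ and $V=0$. Otherwise the integrand in (2.1) sends a response vector $y$ to the value at $z_0$ of its affine least squares fit with weights $c_i$. The centered regressors $(1,(Z_i-\bar Z)')$ have Gram matrix $\operatorname{diag}(1,V)$. Hence $J=I(\det V>0)$, and when $J=1$ the fitted value is

$$\sum_ic_iy_i+(z_0-\bar Z)'V^{-1}\sum_ic_i(Z_i-\bar Z)y_i .$$

With $u_i=(z_0-\bar Z)'V^{-1}(Z_i-\bar Z)$ we therefore have

$$A_n=\sum_i\int_0^\cdot Jc_i(1+u_i)\,dN_i,\qquad\sum_ic_iu_i=0,\qquad\sum_ic_iu_i^2=q. \tag{5.1}$$

The next result covers any estimator of this form.

**Proposition 5.1** *Let $c_i\ge0$ and $u_i$ be any real predictable processes with $\sum c_i\le1$ and $\sum c_iu_i=0$. Put $A_n=\sum_i\int_0^\cdot c_i(1+u_i)\,dN_i$ and*

$$\beta=\sum c_i\lambda_i-\alpha_0,\quad \rho=\sum c_i(\lambda_i-\alpha_0)^2,\quad q=\sum c_iu_i^2,\quad \gamma=\Big|m\sum c_i^2-g_0\Big|,\quad \kappa=m\sup_{s,i}c_i .$$

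*Let $\psi_n\ge0$ be nonrandom measurable functions with $\sup\psi_n=o(\sqrt m)$ and $\int\psi_n^2=O(1)$. Suppose that*

$$\kappa=O_p(1),\qquad\int\psi_n^2(\gamma+\rho+q)\xrightarrow{P}0,\qquad\sqrt m\int\psi_n\big(|\beta|+\sqrt{q\rho}\,\big)\xrightarrow{P}0. \tag{5.2}$$

*Then there are locally square integrable martingales $X_n=\sum_i\int_0^\cdot L_i\,dM_i$ such that*

*(a) $\sqrt m\int_0^\cdot\psi_n\,d(A_n-A)-X_n$ tends to zero uniformly in probability, and is continuous with probability tending to one;*

*(b) $\sup_x\big|\langle X_n\rangle(x)-\int_0^x\psi_n^2g_0\alpha_0\big|\xrightarrow{P}0$;*

*(c) $\int\sum L_i^2I(|L_i|>\epsilon)\lambda_i\xrightarrow{P}0$ for every $\epsilon>0$.*

**Proof** We may assume that $\int\psi_n^2q\le1$. To arrange this, multiply every $u_i(s)$ by $I(\int_0^s\psi_n^2q\le1)$. This indicator is predictable, since the integral is adapted and left continuous. By (5.2) it is identically one with probability tending to one.

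Now let $L_i=\sqrt m\,\psi_nc_i(1+u_i)$. Since $\int\sum L_i^2\lambda_i\le Bm\int\psi_n^2(1+q)<\infty$, the process $X_n$ is a locally square integrable martingale with $\langle X_n\rangle=\int_0^\cdot\sum L_i^2\lambda_i$.

*Bias.* The difference in (a) is the continuous process $\sqrt m\int_0^\cdot\psi_n\{\sum c_i(1+u_i)\lambda_i-\alpha_0\}$. Because $\sum c_iu_i=0$, the Schwarz inequality gives

$$\Big|\sum c_i(1+u_i)\lambda_i-\alpha_0\Big|=\Big|\beta+\sum c_iu_i(\lambda_i-\alpha_0)\Big|\le|\beta|+\sqrt{q\rho}. \tag{5.3}$$

So (a) follows from (5.2).

*Variance.* Write $(1+u_i)^2\lambda_i=\alpha_0+(\lambda_i-\alpha_0)+(2u_i+u_i^2)\lambda_i$. From $mc_i^2\le\kappa c_i$ and the Schwarz inequality,

$$\Big|m\sum c_i^2(1+u_i)^2\lambda_i-g_0\alpha_0\Big|\le B\gamma+\kappa\big(\sqrt\rho+2B\sqrt q+Bq\big). \tag{5.4}$$

Multiply by $\psi_n^2$ and integrate. We have $(\int\psi_n^2\sqrt q)^2\le\int\psi_n^2\cdot\int\psi_n^2q$, and likewise for $\rho$. So (b) follows from (5.2).

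*Large jumps.* With probability tending to one, $2\kappa\sup\psi_n\le\epsilon\sqrt m$, and then $|L_i|\le\epsilon|1+u_i|/2$. On this event $|L_i|>\epsilon$ forces $|u_i|>1$, and hence $(1+u_i)^2\le4u_i^2$. Therefore

$$\sum L_i^2I(|L_i|>\epsilon)\lambda_i\le4B\kappa\,\psi_n^2q. \tag{5.5}$$

So (c) follows from (5.2). $\square$

In the next two proofs we apply the proposition with $Jc_i$ in place of $c_i$, as in (5.1). On the event in (A1) we have $J\equiv J_1\equiv1$ and $\sum c_i\equiv1$. Since $Y_i=1$ whenever $c_i>0$, on that event $\beta=\sum c_id_i$ and $\rho=\sum c_id_i^2$.

**Proof of Theorem 1** Take $\psi_n\equiv1$. Conditions (A1)–(A6) and the inequality $\sqrt{q\rho}\le q+\rho$ give (5.2). The function $g_0$ is integrable by (A2), because $m\sum c_i^2\le m$, so $v$ is finite and continuous. By (b), (c) and Rebolledo's theorem,

$$X_n\xrightarrow{d}U,\qquad\sum_s(\Delta X_n(s))^2\xrightarrow{P}v(1).$$

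By (a) it follows that $\sqrt m(A_n-A)\xrightarrow{d}U$ and that $Q_n=\sum_s(\Delta A_n(s))^2=O_p(1/m)$.

We have $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$. Hence $\sup|\log S_n+A_n|\le Q_n$ whenever $Q_n\le1/4$. Since $\sup|A_n-A|=O_p(m^{-1/2})$, uniformly on $[0,1]$

$$S_n/S=\exp\{-(A_n-A)+O_p(1/m)\}=1-(A_n-A)+O_p(1/m).$$

Thus $\sqrt m(S_n-S)\xrightarrow{d}-SU$, which has the same law as $SU$. $\square$

**Proof of Theorem 2** Write $b=b_n$. The assumptions give $b\to0$, $mb^3\to\infty$ and $mb^5\to0$. Take $\psi_n(s)=b^{-1/2}K((t-s)/b)$. This function vanishes off $I_n$ and is $O(b^{-1/2})=o(\sqrt m)$, and $\int\psi_n^2=O(1)$. By (B1), (B2), (B4) and (B6),

$$\frac1b\int_{I_n}(\gamma+\rho+q)=o_p(1)+O_p(b^2)+o_p\Big(\frac1{mb^3}\Big),\qquad \frac mb\Big(\int_{I_n}\sqrt{q\rho}\Big)^2\le\frac mb\int_{I_n}q\int_{I_n}\rho=o_p(1).$$

Together with (B3) and (B5), this gives (5.2).

Apply Rebolledo's theorem on the time scale $s=t+bx$, $-1\le x\le1$. The martingale $X_n(t+bx)$ starts at zero, and its Lindeberg integral is the one in (c). By (b) and the continuity of $g_0\alpha_0$, its predictable variation tends to $g_0(t)\alpha_0(t)\int_{-1}^xK^2(-y)\,dy$. Hence $X_n(1)=X_n(t+b)\xrightarrow{d}\mathcal N(0,\sigma_t^2)$. By (a), the same limit holds for

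$$\sqrt m\int\psi_n\,d(A_n-A)=\sqrt{mb}\,\Big(\alpha_n(t)-\int_{-1}^1K(y)\alpha_0(t-by)\,dy\Big).$$

Since $K$ has mean zero, Taylor's formula shows that the last integral is $\alpha_0(t)+O(b^2)$. Finally, $\sqrt{mb}\,b^2\to0$. $\square$

This completes the proofs of the main theorems. For Theorem 3 we use the fact that the integrals in (5.2) can be bounded by moments at fixed times, so no uniform law of large numbers is required. As Li and Doss do, we condition on the nearest neighbor radius.

**Proof of Theorem 3** In both parts $b_n\to0$ and $m=nb_n^p\to\infty$. Let $F(r)=P(|Z_1-z_0|\le r)$, so that $F(r)\sim\omega_pf(z_0)r^p$ as $r\to0$. For nearest neighbor weights, $F(R)$ is a uniform order statistic with mean $k_n/(n+1)$. Thus $R=O_p(b_n)$ for both choices of weights.

Put $\theta(r)=1$ for kernel weights and $\theta(r)=r^p/F(r)$ for nearest neighbor weights. Then $\mu(s)=\theta(0+)f(z_0,s)$ is bounded away from $0$ and $\infty$, and $g_0=\mu^{-1}\int w^2(x)\,dx$. We work on the event $\{R\le r_0\}$ for a small fixed $r_0$, whose probability tends to one. The constants $C$ do not depend on $s$, $n$ or $R$.

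*Moments.* Let $\xi_i=(Z_i-z_0)/R$. For bounded measurable $\phi$ vanishing wherever $w$ does, put

$$T_\phi(s)=\frac1m\sum_i\phi(\xi_i)Y_i(s),\qquad \tau_\phi(s)=\theta(R)\int\phi(x)f(z_0+Rx,s)\,dx .$$

We claim that, uniformly in $s$,

$$E\big((T_\phi-\tau_\phi)^4\mid R\big)\le Cm^{-2},\qquad \tau_\phi=\theta(R)f(z_0,s)\int\phi(x)\,dx+O(R). \tag{5.6}$$

The second statement follows from (R2). For kernel weights, $mT_\phi$ is a sum of $n$ independent bounded terms, each with mean $h_n^p\tau_\phi$ and variance $O(h_n^p)$. For nearest neighbor weights, given $R$, the $k_n-1$ pairs inside the open ball are i.i.d. with the law of $(Z_1,Y_1)$ conditioned on that ball. So $mT_\phi$ is one bounded term plus $k_n-1$ conditionally independent bounded terms of mean $\tau_\phi$. In both cases the first statement follows from the inequality $E(\sum\zeta_i)^4\le\sum E\zeta_i^4+3(\sum E\zeta_i^2)^2$ for independent centered $\zeta_i$.

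*Removing bad times.* Let $T_0,T_1,T_2,T_*$ correspond to $\phi=w,\ xw,\ xx'w,\ w^2$. When $T_0>0$,

$$c_i=\frac{w(\xi_i)Y_i}{mT_0},\qquad \bar Z-z_0=\frac{RT_1}{T_0},\qquad \frac V{R^2}=\frac{T_2}{T_0}-\frac{T_1T_1'}{T_0^2},\qquad m\sum c_i^2=\frac{T_*}{T_0^2}. \tag{5.7}$$

As $R\to0$, the centerings of $(T_0,T_1,T_2)$ in (5.6) tend to $\mu(s)(1,0,\Sigma)$ uniformly in $s$, where $\Sigma=\int xx'w(x)\,dx$ is positive definite. Choose $\eta>0$ smaller than $\inf\mu$ and than the least eigenvalue of $\Sigma$. Let $G(s)$ be the predictable indicator that $T_0$ and all eigenvalues of $V/R^2$ are at least $\eta$.

For small $r_0$, $G(s)=0$ requires one of $T_0,T_1,T_2$ to differ from its centering by at least a fixed positive amount. By (5.6) and Markov's inequality, $P(G(s)=0\mid R)\le Cm^{-2}$. Hence $\int(1-G)=O_p(m^{-2})$.

Only $O_p(m)$ individuals have $w(\xi_i)>0$. So the counting process $\sum_i\int_0^\cdot(1-G)I(c_i>0)\,dN_i$ has a continuous compensator whose final value is $O_p(1/m)$. Stop the process when its compensator reaches $m^{-1/2}$. The stopped process has expectation at most $m^{-1/2}$, and the probability of stopping tends to zero. Therefore, with probability tending to one, the process has no jumps, and $A_n$ is unchanged when $J$ is replaced by $G$ in (5.1).

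*Checking (5.2).* We apply Proposition 5.1 with the weights $Gc_i$, for which $\kappa\le\sup w/\eta$. Where $G=0$ we have $q=\rho=0$ and $|\beta|+\gamma\le C$. Where $G=1$, (5.7) and (R1) give

$$q\le C|T_1|^2,\qquad\rho\le CR^2,\qquad|\beta|\le C(R|T_1|+R^2),$$

$$\gamma\le C\Big(|T_0-\mu|+\Big|T_*-\mu\int w^2(x)\,dx\Big|\Big).$$

Since $\int xw(x)\,dx=0$, (5.6) gives $E(|T_1|^2\mid R)\le C(R^2+m^{-1})$. Consequently, for every $s$,

$$E(\gamma+\rho+q\mid R)\le C\big(|\theta(R)-\theta(0+)|+R+m^{-1/2}\big),\qquad E\big(|\beta|+\sqrt{q\rho}\mid R\big)\le C(R^2+m^{-1}).$$

By Fubini's theorem and the conditional Markov inequality, (5.2) holds provided that

$$\sqrt m\,(b_n^2+m^{-1})\int\psi_n\to0 .$$

In Part (1) this is true for $\psi_n\equiv1$. In Part (2) it is true for the $\psi_n$ used in the proof of Theorem 2, whose integral is $\sqrt{b_n}$ for large $n$. Apart from the integrability of $g_0$, which is bounded here, the proofs of Theorems 1 and 2 used Conditions A and B only to obtain (5.2). The rest of each proof therefore applies unchanged. $\square$

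## Appendix

Let $L_1,\dots,L_n$ be predictable, with $\int\sum L_i^2\lambda_i<\infty$ almost surely. Then $X_n=\sum_i\int_0^\cdot L_i\,dM_i$ is a locally square integrable martingale with $\langle X_n\rangle=\int_0^\cdot\sum L_i^2\lambda_i$; see Andersen, Borgan, Gill and Keiding (1993, Sections II.3 and II.4). We use the following case of the theorem of Rebolledo (1980), which is Theorem II.5.1 in that book. Any compact interval may replace $[0,1]$.

**Theorem (Rebolledo)** *Let $v$ be a continuous nonrandom function. Suppose that $\langle X_n\rangle(x)\xrightarrow{P}v(x)$ for every $x\in[0,1]$, and that $\int\sum L_i^2I(|L_i|>\epsilon)\lambda_i\xrightarrow{P}0$ for every $\epsilon>0$. Then $X_n$ converges weakly in $D[0,1]$ to a continuous centered Gaussian martingale with variance function $v$, and $\sum_{s\le1}(\Delta X_n(s))^2\xrightarrow{P}v(1)$.*
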